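# Every Summand Pays Only for Itself: Optimal Oracle Complexity Separation for Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training objectives are sums of terms that differ in kind and in cost. A single convex term can be minimized with $\tilde O(d_i)$ first-order queries if it depends on $d_i$ directions, and with $O(1+\sqrt{L_iR^2/\varepsilon})$ queries if it is $L_i$-smooth. For sums, known methods either bound only aggregate query counts or multiply the two complexities. We prove that a sum of any number of such terms, plus any known convex regularizer, can be minimized while *every term is queried only as often as if it were alone*. The guarantee holds for all terms simultaneously and is optimal for each, up to logarithmic factors. In particular, we establish the per-component bound that Dong et al. (2022) suggested for decomposable optimization. We also allow terms with a proximal oracle and a smoothness matrix, whose query counts then depend on their own spectra.

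## 1 Introduction

Many learning problems have the form

$$\min_{x\in\mathbb R^d}\ F(x):=\sum_{i=1}^n f_i(x)+\psi(x), \tag{1}$$

where $\psi$ is a known regularizer whose domain has diameter $R$, and each convex component $f_i$ is available through its own oracle. A component may be the smooth loss of a client, a nonsmooth loss on a few features, or a submodular penalty on a group of variables. We seek a point with $F(x)\le F^*+\varepsilon$, where $F^*=F(x^*)$ is the minimum. Three lines of work reduce the number of queries.

### 1.1 Acceleration and variance reduction

For smooth components, accelerated variance reduction (Allen-Zhu, 2018) matches the lower bounds of Woodworth and Srebro (2016) up to logarithms. Sampling in proportion to $\sqrt{L_i}$ exploits unequal smoothness constants (Allen-Zhu et al., 2016). These bounds do not improve when a component is low-dimensional.

### 1.2 Cutting planes

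For one function on $\mathbb R^d$, cutting planes need $\tilde O(d)$ queries (Nemirovski and Yudin, 1983). Gladin (2026) adapts this to the dimension spanned by the observed gradients. For sums in which $f_i$ depends on $d_i$ coordinates, Dong et al. (2022) use $\tilde O(\sum_i d_i)$ queries in total. Ghadiri et al. (2024) reweight their potential to control a weighted total.

### 1.3 Sliding

Gradient sliding (Lan, 2016; Lan and Ouyang, 2022) and oracle complexity separation (Ivanova et al., 2022) give separate query counts for two components by nesting one gradient method inside another. When one of the methods is a cutting-plane method, nesting multiplies the counts (Gladin et al., 2021).

## 2 Accounting for Queries

### 2.1 "Bear ye one another's burdens" (Gal 6:2)

These guarantees charge one component for the difficulty of the others. Dong et al. write that the count for $f_i$ "should be thought of as" $\tilde O(d_i)$, but their theorem permits one component to receive almost all the queries. Weighting the total by $1/d_i$ still gives only $\tilde O(nd_i)$ for each.

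Adding smooth components makes matters worse. If the method of Dong et al. solves the proximal subproblems of an accelerated method, its full cost is paid at every outer step.

### 2.2 "Every man shall bear his own burden" (Gal 6:5)

Individual counts matter when the oracles belong to different clients or have very different costs. This leads to the following question, which to our knowledge has remained open.

> *Can (1) be solved while querying every component only as often as would be necessary if all the others were zero?*

## 3 Setting and Contributions

**Assumption 1.** The function $\psi$ is proper, closed and convex, and its domain has diameter at most $R$. We are given $x^0\in\operatorname{dom}\psi$ and $\Delta_0\ge F(x^0)-F^*$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has one of three types, with known parameters.

- **Low-dimensional** ($i\in\mathcal D$). The function is $G$-Lipschitz and depends only on $\mathbf U_i^\top x$, where $\mathbf U_i$ has $d_i\ge1$ orthonormal columns.
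- **Smooth** ($i\in\mathcal S$). The gradient is $L_i$-Lipschitz.
- **Matrix-smooth** ($i\in\mathcal M$). For some $\mathbf L_i\succeq0$ and all $x,a$, we have $f_i(x)\le f_i(a)+\langle\nabla f_i(a),x-a\rangle+\frac12\|x-a\|^2_{\mathbf L_i}$.

A query returns the value and a subgradient of one component at one point. For $i\in\mathcal M$, that point may be specified as a proximal point of $f_i$.

We write $n'=|\mathcal M|$ and list eigenvalues in decreasing order, with $\lambda_{d+1}=0$. The notation $\tilde O$ hides polylogarithmic factors in $n$, $d$, $1/\delta$, $\Delta_0/\varepsilon$, $GR/\varepsilon$, $L_iR^2/\varepsilon$ and $\|\mathbf L_i\|R^2/\varepsilon$, where $\delta$ is the failure probability.

**Table 1.** Query counts without logarithms. Here $d_\Sigma=\sum_{i\in\mathcal D}d_i$ and $\kappa_i=1+L_iR^2/\varepsilon$.

| Components | Earlier guarantee | This work, for every $i$ |
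|---|---|---|
| Low-dimensional | $d_\Sigma$ in total | $d_i$ (Theorem 1) |
| Low-dimensional and smooth | by nesting: $d_\Sigma\sqrt{\sum_{i\in\mathcal S}\kappa_i}$ in total to $\mathcal D$ | $d_i$ or $\sqrt{\kappa_i}$ (Theorem 2) |
| Matrix-smooth | governed by $\lambda_1(\mathbf L_i)$ or by the ranks | $\min_k\{k+1+\sqrt{n'\lambda_{k+1}(\mathbf L_i)R^2/\varepsilon}\}$ (Theorem 3) |

### 3.1 An optimal answer

We answer the question affirmatively for arbitrary mixtures of low-dimensional and smooth components. The result is new for low-dimensional components alone, and for one component of each type.

### 3.2 A method without nested solvers

Our method, **Ledger**, maintains concave functions called accounts and repeatedly maximizes their penalized sum. Each update replaces one account by a function below its tangent plane, so the maximum never increases. Each update also raises that account's credit. For cutting planes the credit grows geometrically, which reduces the factor $n$ of Section 2.1 to $\log n$.

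### 3.3 Borrowed tools

Dong et al. (2022) already combine inner and outer approximations with the entropic barrier of Bubeck and Eldan (2015). Our cuts are those of the Fitzpatrick (1988) function. Choosing a forecast so that no capital can be gained is the principle of defensive forecasting (Vovk et al., 2005). Section 4.3 uses the negative momentum of Allen-Zhu (2018). Section 4.4 rescales gradients by $\mathbf L_i^{\dagger1/2}$, as Safaryan et al. (2021) do for compression.

## 4 A New Method with One Budget per Component

### 4.1 Prices and accounts

One *run* takes a point $x^0\in\operatorname{dom}\psi$ and a bound $\Delta\ge F(x^0)-F^*$, and aims to halve the bound. Translate so that $x^0=0$, and query every component there. For $i\notin\mathcal D$, move the linear function $\langle\nabla f_i(0),\cdot\rangle$ into $\psi$, so that $\nabla f_i(0)=0$. This only shifts the arguments of proximal queries.

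For $i\in\mathcal S$, let $T_i\in\{1,2,4,\dots\}$ be minimal with $T_i^2\ge L_iR^2/\Delta$, and let $M=\sum_{i\in\mathcal S}T_i$. Then $f_0:=\sum_{i\in\mathcal S}f_i$ has smoothness matrix $\mathbf L_0:=(M^2\Delta/R^2)\mathbf I$. The *blocks* are the indices $b\in\mathcal D\cup\mathcal M\cup\{0\}$. Block $0$ is omitted if $\mathcal S=\emptyset$.

A *price* $c$ consists of a point $x$, a pair $(y_b,r_b)\in\mathbb R^d\times\mathbb R$ for each block, and a number $e_b$ for each block outside $\mathcal D$. Prices range over a compact convex set $\mathcal C$, initially given by

$$\begin{aligned}
&\|x\|\le R,\qquad \textstyle\sum_{b\notin\mathcal D}e_b\le\Delta,\\
&y_b\in\operatorname{Range}\mathbf U_b,\quad \|y_b\|\le G,\quad |r_b|\le2GR &&(b\in\mathcal D),\\
&y_b\in\operatorname{Range}\mathbf L_b,\quad \tfrac12\|y_b\|^2_{\mathbf L_b^\dagger}\le e_b,\quad 0\le r_b\le\bar r_b:=\|\mathbf L_b\|R^2+\Delta &&(b\notin\mathcal D).
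\end{aligned}\tag{2}$$

Here $x$ is a guess for $x^*$, $y_b$ for a subgradient there, and $r_b$ for $f_b(x^*)+f_b^*(y_b)$. Define

$$\operatorname{gap}_b(c)=\langle x,y_b\rangle-r_b,\qquad E(c)=\psi(x)+\psi^*\Big(-\sum_by_b\Big)+\sum_br_b+\frac\Delta8 .$$

Block $b$ is *active* if $\operatorname{gap}_b(c)\ge\gamma_b$, where

$$\gamma_0=\frac\Delta{24},\qquad \gamma_i=\frac{\Delta}{24n}\quad(i\in\mathcal D),\qquad \gamma_i=\frac{e_i+\Delta/n'}{48}\quad(i\in\mathcal M).$$

These thresholds sum to at most $\Delta/8$. If $E(c)\le0$, the Fenchel–Young inequality for $\psi$ gives $\sum_b\operatorname{gap}_b(c)\ge\Delta/8$, so some block is active.

Each block *records* some of its query points, starting with $0$. Its upper model $\bar f_b$ is the largest convex function that lies, for every recorded $a$, below

$$f_b(a)+G\|\mathbf U_b^\top(\cdot-a)\|\quad(b\in\mathcal D),\qquad f_b(a)+\langle\nabla f_b(a),\cdot-a\rangle+\tfrac12\|\cdot-a\|_{\mathbf L_b}^2\quad(b\notin\mathcal D). \tag{3}$$

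Thus $f_b\le\bar f_b<\infty$. Put $\bar F=\sum_b\bar f_b+\psi$.

An *account* is a continuous concave function $W$ on $\mathcal C$, together with a nonnegative number called its *credit*. Block $0$ has one account, defined in Section 4.3. Every other account is built from a concave *score* $u$ and a *capacity* $B\ge1$:

$$W=\omega\,(2-e^{-u/B}). \tag{4}$$

Its credit is $\omega$. If there are $K$ such accounts, each starts with $\omega=1/K$. Every update of a score multiplies its $\omega$ by $1+\frac1{24B}$.

> **Algorithm 1: Ledger (one run)**
> 1. Choose $c\in\mathcal C$ maximizing $\ \sum_WW(c)-\frac{24}\Delta\max\{E(c),0\}$.
> 2. If $E(c)>0$ or the total credit exceeds $12$, go to Step 4.
> 3. Choose an active block, apply its rule below, and return to Step 1.
> 4. For block $0$, query and record the point $\bar a$ in (7). Return $\hat x\in\arg\min\bar F$.

The full method has one stage for each value $\Delta=\Delta_0,\Delta_0/2,\dots$ that exceeds $\varepsilon$. With $I$ stages, each makes $\lceil\log_2(2I/\delta)\rceil$ independent runs and passes on the output with the least $F$.

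### 4.2 Low-dimensional components

Let $\pi$ be the standard Gaussian measure. For a polyhedron $P$ with nonempty interior, define

$$\phi_P(\zeta)=\sup_\theta\Big\{\langle\theta,\zeta\rangle-\log\int_Pe^{\langle\theta,\cdot\rangle}d\pi\Big\}.$$

A pair $g\in\partial f_i(a)$ defines an affine function of the price,

$$Q(c')=r_i'-\langle x',g\rangle-\langle a,y_i'\rangle+\langle a,g\rangle=-\operatorname{gap}_i(c')+\langle x'-a,\,y_i'-g\rangle. \tag{5}$$

To *cut at $c$ with $(a,g)$* means to record $a$, add the constraint $Q\ge0$ to $\mathcal C$, and intersect the account's polyhedron $P$ with $\{Q\ge Q(c)\}$. Each $P$ starts as the whole space of its local coordinates $\zeta$.

A component $i\in\mathcal D$ has one score, $u=B-\phi_P(\zeta)$, where

$$\zeta=\Big(\frac{\mathbf U_i^\top x}R,\frac{\mathbf U_i^\top y_i}G,\frac{r_i}{2GR}\Big),\quad m=2d_i+1,\quad \varrho=\min\Big\{1,\frac{\gamma_i}{3GR\sqrt m}\Big\},\quad B=2+m\log\frac3\varrho .$$

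**Rule.** Query $g\in\partial f_i(x)$ and cut with $(x,g)$.

**Theorem 1** (see B.6). *Suppose that all components are low-dimensional. One run with $\Delta=2\varepsilon$, from any $x^0\in\operatorname{dom}\psi$, is deterministic and returns an $\varepsilon$-solution. For every $i$, the number of queries to $f_i$ is*
$$O\big(d_i\,\log(2+nd_iGR/\varepsilon)\,\log 2n\big).$$

**Proof technique.** The price is the centroid of an exponential tilt of $\pi$ restricted to $P$. By Grünbaum's inequality, a cut raises $\phi_P$ above its old tangent plane by a constant. This gain holds at every point, so later moves of the price caused by other blocks cannot undo it.

### 4.3 Adding smooth components

Let $\mathcal S_j=\{i\in\mathcal S:T_i=2^j\}$. The index $j$ ranges over the $J$ nonempty classes, and $j(i)$ is the class of $i$. Set

$$\rho=\frac{M\Delta}{R^2},\quad\beta=2M,\quad\beta_j=2^{j+1},\quad\beta_\circ=\beta-\sum_j\beta_j\ge0,\quad\tau_j=\lceil M/2^j\rceil .$$

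Block $0$ keeps a point $a_t$ and snapshots $w_j$, all initially $0$.

**Rule.** Suppose the block is chosen for the $t$-th time, at a price with $(x,y_0)=(x_t,y_t)$. Draw $i\in\mathcal S$ with probability $T_i/M$, and set

$$\begin{aligned}
q_t&=\frac{x_t+\beta_\circ a_{t-1}+\sum_j\beta_jw_j}{1+\beta},\\
g_t&=\sum_{l\in\mathcal S}\nabla f_l(w_{j(l)})+\frac M{T_i}\big(\nabla f_i(q_t)-\nabla f_i(w_{j(i)})\big),\\
v_t&=g_t-y_t,\qquad a_t=q_t-\frac{v_t}{\beta\rho}.
\end{aligned}\tag{6}$$

Whenever $\tau_j$ divides $t$, replace $w_j$ by the mean of $a_{t-\tau_j+1},\dots,a_t$, and query the members of $\mathcal S_j$ there.

To define the account, write $(y,r)$ for $(y_0,r_0)$ and put

$$\ell_s(c)=r-\langle y,x_s\rangle-\langle g_s,x-x_s\rangle+\tfrac1\rho\langle v_s,y-y_s\rangle-\tfrac1{2\rho}\|v_s\|^2,$$

$$H(c)=\tfrac\rho2\|x-y/\rho\|^2,\qquad \Phi=\max\{H,\ H+\operatorname{gap}_0-\gamma_0/2\}.$$

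After $t$ steps the credit is $t/(432JM)$, and

$$W_0=1+\frac{\sum_{s\le t}(\ell_s+\gamma_0/2)-\Phi}{9JM\Delta},\qquad \bar a=\frac{\sum_{s\le t}(x_s-v_s/\rho)}{t+6JM}. \tag{7}$$

**Theorem 2** (see B.6). *Let Assumption 1 hold with $\mathcal M=\emptyset$. With probability at least $1-\delta$, Ledger returns an $\varepsilon$-solution and, simultaneously for all $i$, the number of queries to $f_i$ is*
$$\tilde O(d_i)\quad(i\in\mathcal D),\qquad \tilde O\Big(1+\sqrt{L_iR^2/\varepsilon}\Big)\quad(i\in\mathcal S).$$

**Proof technique.** Although $\operatorname{gap}_0$ is not convex, $H+\operatorname{gap}_0$ is. When the block is active, $\Phi$ exceeds its tangent plane by enough to pay for the new term $\ell_t$. The momentum in (6) bounds $\sum_s\ell_s$ from below at a price built from $x^*$, up to a supermartingale.

### 4.4 Adding matrix-smooth components

Fix $i\in\mathcal M$ and $k\in\{0,\dots,d\}$, and drop the index $i$. Put

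$$T=1+\sqrt{n'\lambda_{k+1}(\mathbf L)R^2/\Delta},\quad \kappa=n'\bar r/\Delta,\quad N=\vartheta T,\quad \Lambda=49\log(12K),$$

$$m=2k+1+\lceil6N\Lambda\rceil,\quad\varrho=\frac1{400\kappa\sqrt m},\quad B'=2+m\log\frac3\varrho,\quad B=B'+\tfrac32N .$$

Choose $\vartheta\ge100$ with $4B\Lambda\le e^{\vartheta/3200}$. Since $B\Lambda$ is polynomially bounded in $\vartheta,d,n,\kappa$, some $\vartheta=O(\log(2dn\kappa))$ suffices.

The component has two scores for each *level* $\Gamma=2^j\Delta/n'$, $0\le j\le\lceil\log_2n'\rceil$. At level $\Gamma$, define

$$z=\Big(\tfrac{\sqrt N}Rx,\ \sqrt{\tfrac N\Gamma}\,\mathbf L^{\dagger1/2}y\Big),\qquad\zeta=(z,r/\bar r),\qquad h=N(1+2e/\Gamma).$$

The level keeps a reference point $z^\circ$, initially $0$, and a polyhedron $P$. Its scores are

$$u^{\rm drift}=h-\|z\|^2+\tfrac12\|z-z^\circ\|^2\quad(\text{capacity }6N),\qquad u^{\rm cut}=B'+\tfrac h2-\phi_P(\zeta)\quad(\text{capacity }B).$$

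**Rule.** Take the least level with $\Gamma\ge e$.

- If $\|z-z^\circ\|\ge1$, update $u^{\rm drift}$ by setting $z^\circ\leftarrow(z+z^\circ)/2$. This needs no query.
- Otherwise let $\sigma=T\Gamma/R^2$, query $a=\operatorname{prox}_{f_i/\sigma}(x+y/\sigma)$, and update $u^{\rm cut}$ by cutting with $(a,\nabla f_i(a))$.

**Theorem 3** (see B.6). *Under Assumption 1, the conclusions of Theorem 2 hold for arbitrary $\mathcal M$. Moreover, with the best $k$ for each $i\in\mathcal M$, the number of queries to $f_i$ is*
$$\tilde O\Big(\min_{0\le k\le d}\Big\{k+1+\sqrt{n'\lambda_{k+1}(\mathbf L_i)R^2/\varepsilon}\Big\}\Big).$$
*If $\mathcal S=\emptyset$, the method is deterministic.*

**Proof technique.** The drift account limits the number of reference points to $\tilde O(T)$. All cut normals therefore lie close to a subspace of dimension $\tilde O(k+T)$. Their remaining parts remove little Gaussian mass, so the component behaves like a low-dimensional one.

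**Remark 1** (Strong convexity). If $F$ is $\mu$-strongly convex, restrict $\psi$ in each stage to the ball of radius $\sqrt{2\Delta/\mu}$ around the starting point. Theorems 2 and 3 then hold with $1/\mu$ in place of $R^2/\varepsilon$.

## 5 Improvements Over Earlier Methods

**Remark 2** (Optimality). Set every component except $f_i$ to zero. Randomized algorithms then need $\tilde\Omega(d_i)$ queries in the low-dimensional case, once $\varepsilon$ is below a constant times $GR/\sqrt{d_i}$. In the smooth case they need $\tilde\Omega(\sqrt{L_iR^2/\varepsilon})$ queries in high dimension (Nemirovski and Yudin, 1983; Braun et al., 2017; Diakonikolas and Guzmán, 2020). So no single count in Theorem 2 can be improved beyond logarithms, even if all other oracles are free.

**Remark 3** (Comparison with nesting). Take $n/2$ components of dimension $k$ and $n/2$ smooth components with $LR^2/\varepsilon=\kappa\ge1$. Nesting makes about $nk\sqrt{n\kappa}$ queries to the low-dimensional components. Ledger makes $\tilde O(nk)$, spread evenly, and $\tilde O(n\sqrt\kappa)$ to the smooth ones.

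**Remark 4** (Decaying spectra). For an *average* of $n$ matrix-smooth losses, the factor $n'$ in Theorem 3 cancels. Each client is then contacted $\tilde O(\min_k\{k+1+\sqrt{\lambda_{k+1}(\mathbf L_i)R^2/\varepsilon}\})$ times, however the eigenvectors of different clients are arranged. Bounds of this shape are known for a single quadratic (see Liu et al., 2023). If $\lambda_k(\mathbf L_i)\le Lk^{-p}$ and $\kappa=LR^2/\varepsilon\ge1$, the count is $\tilde O(\kappa^{1/(p+2)})$. This beats the $\sqrt{\kappa/n}$ of variance reduction once $\kappa\gg n^{1+2/p}$.

**Remark 5** (Where separation fails). The answer is negative for $G$-Lipschitz components of unrestricted dimension. If all $n$ components equal one hard function, their sum needs $\Omega(n^2G^2R^2/\varepsilon^2)$ queries. Some component is then queried $\Omega(n)$ times more often than it would be alone.

## 6 Conclusions and Future Work

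Low-dimensional and smooth convex terms can be summed, in any number, at only a polylogarithmic cost to each. Two questions remain.

- **Gradients in place of proximal points.** We do not know whether Theorem 3 holds with first-order queries alone.
- **The factor $n'$.** Theorem 2 removes it at $k=0$, and it vanishes at $k=\operatorname{rank}\mathbf L_i$. The optimal dependence in between is unknown.

## 7 Limitations

- The results concern oracle complexity. Step 1 solves a convex program involving $\psi^*$ and log-partition functions exactly, and we do not analyze approximate solutions.
- The subspaces and smoothness parameters must be known.
- Blocks are served one at a time, so the bounds do not give a small number of parallel rounds.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $c$, $\mathcal C$ | current price and set of admissible prices |
| $W$, $u$, $B$, $\omega$ | account, score, capacity and credit, see (4) |
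| $K$, $\Lambda$ | number of scores, which is $O(n\log2n)$, and $49\log(12K)$ |
| $\mathsf TW$ | tangent plane $W(c)+\langle\nabla W(c),\cdot-c\rangle$ at the current price |
| superscript $+$ | the object after the current update |

## B Proofs

Call an update *fair* if $W$ is differentiable at $c$ and $W^+\le\mathsf TW$ on $\mathcal C^+$. Section B.1 constructs a price in $\mathcal C$ that measures the error. Sections B.2–B.5 show that all updates are fair, and Section B.6 concludes.

### B.1 A witness price

**Lemma 1.** *At any moment of a run, let $\hat x$ minimize the current $\bar F$. There are a price $c^\star\in\mathcal C$ with first component $x^*$ and numbers $s_b$ such that $r_b^\star=f_b(x^*)+s_b$ and*
$$E(c^\star)=\Delta/8-(\bar F(\hat x)-F^*). \tag{8}$$
*The functions $D_b(a):=f_b(a)+s_b-\langle y_b^\star,a\rangle$ are nonnegative at recorded points, and $\sum_bD_b(0)\le F(0)-F^*$.*

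*Proof.* The models are finite, so there are $y_b^\star\in\partial\bar f_b(\hat x)$ with $-\sum_by_b^\star\in\partial\psi(\hat x)$. Let $s_b=\bar f_b^*(y_b^\star)$ and $r_b^\star=f_b(x^*)+s_b$. The Fenchel–Young equalities give

$$\sum_bs_b+\psi^*\Big(-\sum_by_b^\star\Big)=-\bar F(\hat x).$$

This proves (8). Since $\psi^*\ge-\psi(0)$, it also gives $\sum_bD_b(0)\le F(0)-\bar F(\hat x)\le F(0)-F^*$.

The conjugate $\bar f_b^*$ is the maximum of the conjugates of the functions in (3), and it is finite at $y_b^\star$.

For $b\in\mathcal D$, this gives $y_b^\star\in\operatorname{Range}\mathbf U_b$, $\|y_b^\star\|\le G$ and $s_b=\max_a\{\langle y_b^\star,a\rangle-f_b(a)\}$, with $a$ ranging over recorded points. Hence $D_b(a)\ge0$ for these points. They all lie in $\operatorname{dom}\psi$, because blocks are served only when $E(c)\le0$. Therefore $|r_b^\star|\le2GR$.

For $b\notin\mathcal D$, it gives $y_b^\star\in\operatorname{Range}\mathbf L_b$ and $D_b(a)\ge\frac12\|y_b^\star-\nabla f_b(a)\|^2_{\mathbf L_b^\dagger}$ for recorded $a$. Set $e_b^\star=D_b(0)$. Then $\frac12\|y_b^\star\|^2_{\mathbf L_b^\dagger}\le e_b^\star$ and $\sum_be_b^\star\le\Delta$. Since $\nabla f_b(0)=0$, we also have $r_b^\star=f_b(x^*)-f_b(0)+D_b(0)\in[0,\bar r_b]$.

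Thus (2) holds. Finally, every cut satisfies

$$Q(c^\star)=\big[f_b(x^*)-f_b(a)-\langle g,x^*-a\rangle\big]+D_b(a)\ge0 .\qquad\square$$

The hypothesis $F(0)-F^*\le\Delta$ was needed only for blocks outside $\mathcal D$. The lemma also shows that Step 1 has a solution: its objective is upper semicontinuous on the compact set $\mathcal C$ and finite at $c^\star$.

### B.2 Scores and cuts

Call a score *valid* if

- (a) $u\ge0$ on $\mathcal C$ at all times;
- (b) whenever it is updated, $u$ is differentiable at $c$, $u(c)\le B$, and $u^+\le\mathsf Tu-\frac14$ on $\mathcal C^+$.

**Lemma 2.** *Every score is updated at most $B\Lambda$ times in a run. If it is valid, then its updates are fair and $W\ge\omega$ on $\mathcal C$.*

*Proof.* Step 2 ensures $\omega\le12$ before each update. So the number of updates is at most $1+48B\log(12K)\le B\Lambda$.

Let $\chi(u)=2-e^{-u/B}$. Condition (a) gives $\chi(u)\ge1$. The function $\chi$ is concave and increasing, and $\chi'(u(c))\ge1/(eB)$. By (b),

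$$\chi(u^+)\le\chi\big(\mathsf Tu-\tfrac14\big)\le\mathsf T(\chi\circ u)-\frac1{12B}.$$

Since $\chi\le2$, it follows that $(1+\frac1{24B})\chi(u^+)\le\mathsf T(\chi\circ u)$. $\square$

We use two standard facts.

- The function $\phi_P$ is differentiable at each $\zeta\in\operatorname{int}P$. Its supremum is attained at $\theta=\nabla\phi_P(\zeta)$, and the probability measure proportional to $1_Pe^{\langle\theta,\cdot\rangle}\pi$ has mean $\zeta$ (Wainwright and Jordan, 2008, Chapter 3).
- A halfspace containing the mean of a log-concave density has probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).

**Lemma 3.**

1. *$\phi_P\ge0$.*
2. *If $P^+$ is the intersection of $P$ with a halfspace whose boundary contains $\zeta\in\operatorname{int}P$, then $\phi_{P^+}\ge\mathsf T\phi_P+\frac14$, with the tangent taken at $\zeta$.*
3. *If $S=-S$ and $\zeta+S\subseteq P$, then $\phi_P(\zeta)\le\frac12\|\zeta\|^2+\log(1/\pi(S))$.*

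*Proof.* For (1), take $\theta=0$.

For (2), use $\theta=\nabla\phi_P(\zeta)$ in the definition of $\phi_{P^+}$. By the two facts, the integral shrinks to at most $1-1/e$ times its value, and $-\log(1-1/e)>\frac14$.

For (3), symmetry and Jensen's inequality give, for every $\theta$,

$$\int_{\zeta+S}e^{\langle\theta,\cdot\rangle}d\pi=e^{\langle\theta,\zeta\rangle-\|\zeta\|^2/2}\int_Se^{\langle\theta-\zeta,\cdot\rangle}d\pi\ge e^{\langle\theta,\zeta\rangle-\|\zeta\|^2/2}\pi(S).\qquad\square$$

We also use $\pi([-\varrho,\varrho]^m)\ge(\varrho/3)^m$ for $\varrho\le1$.

### B.3 Low-dimensional components

**Lemma 4.** *The score of each $i\in\mathcal D$ is valid.*

*Proof.* A cut at $c$ has $a=x$, so $Q(c)=-\operatorname{gap}_i(c)\le-\gamma_i$. As a function of $\zeta$, $Q$ has gradient $(-R\,\mathbf U_i^\top g,\,-G\,\mathbf U_i^\top a,\,2GR)$, whose norm is at most $3GR$.

Any $c'\in\mathcal C$ satisfies $Q(c')\ge0$ for all previous cuts. Hence $\zeta(c')+[-\varrho,\varrho]^m\subseteq P$. Since $\|\zeta(c')\|^2\le3$, Lemma 3(3) gives $\phi_P(\zeta(c'))\le B$, which is (a). Condition (b) follows from Lemma 3(1) and 3(2). $\square$

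### B.4 The smooth block

Let $\xi_s=g_s-\nabla f_0(q_s)$, and let $\operatorname{Br}_i(w,q)=f_i(w)-f_i(q)-\langle\nabla f_i(q),w-q\rangle$. With the snapshots used at step $s$, define

$$Z_s=\langle\xi_s,x^*-x_s\rangle+\frac{\|\xi_s\|^2}\rho-\sum_j\beta_j\operatorname{Br}_0(w_j,q_s),\qquad Z=\frac{\sum_{s\le t}Z_s}{9JM\Delta},$$

where $t$ is the final number of steps of block $0$.

**Lemma 5.** *The account $W_0$ is concave, is initially at most $1$, and has fair updates. Moreover, $\mathbb EZ\le0$. At the end of the run, the witness satisfies*
$$W_0(c^\star)\ge \frac{t}{432JM}-Z .$$

*Proof.* **Concavity.** Both $H$ and

$$H+\operatorname{gap}_0=\tfrac\rho2\|x\|^2+\tfrac1{2\rho}\|y\|^2-r$$

are convex, so $\Phi$ is convex. On $\mathcal C$ we have $\rho\|x\|^2\le M\Delta$, $\|y\|^2/\rho\le2M\Delta$ and $r\ge0$. Hence $0\le\Phi\le3M\Delta$ there.

**Fairness.** Consider step $s$ and any price $c'$. Write $\delta x=x'-x_s$ and $\delta y=y'-y_s$. Substituting $g_s=y_s+v_s$ gives

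$$\ell_s(c')=-\mathsf T\!\operatorname{gap}_0(c')+\langle v_s,\delta y/\rho-\delta x\rangle-\frac{\|v_s\|^2}{2\rho}\le-\mathsf T\!\operatorname{gap}_0(c')+\frac\rho2\|\delta x-\delta y/\rho\|^2 .$$

The last term equals $(H-\mathsf TH)(c')$. Since $\operatorname{gap}_0(c)\ge\gamma_0$, the function $\Phi$ is differentiable at $c$, with $\mathsf T\Phi=\mathsf TH+\mathsf T\!\operatorname{gap}_0-\gamma_0/2$. Therefore

$$\ell_s+\gamma_0/2\le H-\mathsf T\Phi\le\Phi-\mathsf T\Phi,$$

which is $W_0^+\le\mathsf TW_0$.

**Noise.** Conditionally on the past, $\xi_s$ has mean zero, and

$$\mathbb E\|\xi_s\|^2\le\sum_{i\in\mathcal S}\frac M{T_i}\|\nabla f_i(q_s)-\nabla f_i(w_{j(i)})\|^2\le\sum_{i\in\mathcal S}\frac{2ML_i}{T_i}\operatorname{Br}_i(w_{j(i)},q_s).$$

Now $2ML_i/T_i\le2\rho T_i=\rho\beta_{j(i)}$ and $\sum_{i\in\mathcal S_j}\operatorname{Br}_i\le\operatorname{Br}_0$. So $Z_s$ has nonpositive conditional mean. Step 2 makes $t$ a stopping time bounded by $5184JM+1$. Optional stopping gives $\mathbb EZ\le0$.

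**Value at the witness.** Write $D=D_0$, $y^\star=y_0^\star$, $r^\star=r_0^\star$ and $p=\nabla f_0(q_s)$. The function $D$ is convex and $\rho M$-smooth. Its gradient at $q_s$ is $p-y^\star=v_s-\xi_s+y_s-y^\star$. Hence

$$\begin{aligned}
\beta D(a_s)&\le\beta D(q_s)-\tfrac1\rho\langle p-y^\star,v_s\rangle+\tfrac1{4\rho}\|v_s\|^2\\
&\le\beta D(q_s)+\tfrac1\rho\langle v_s,y^\star-y_s\rangle-\tfrac1{2\rho}\|v_s\|^2+\tfrac1\rho\|\xi_s\|^2 ,
\end{aligned}\tag{9}$$

where we used $\langle\xi_s,v_s\rangle\le\|\xi_s\|^2+\|v_s\|^2/4$.

By (6), $\beta_\circ(a_{s-1}-q_s)+\sum_j\beta_j(w_j-q_s)=q_s-x_s$. Convexity gives

$$\beta D(q_s)\le\beta_\circ D(a_{s-1})+\sum_j\beta_j\big(D(w_j)-\operatorname{Br}_0(w_j,q_s)\big)-\langle p-y^\star,q_s-x_s\rangle . \tag{10}$$

The inequality $f_0(x^*)\ge f_0(q_s)+\langle p,x^*-q_s\rangle$ gives

$$D(q_s)\le r^\star-\langle p,x^*-q_s\rangle-\langle y^\star,q_s\rangle . \tag{11}$$

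Adding (9), (10) and (11) yields

$$D(q_s)+\beta D(a_s)-\beta_\circ D(a_{s-1})-\sum_j\beta_jD(w_j)\le\ell_s(c^\star)+Z_s . \tag{12}$$

Sum (12) over $s\le t$ and add $6JM\,D(0)$ to both sides. For each snapshot after the first, bound $D(w_j)$ by the mean of $D$ over the points that define it. Every snapshot is used at most $\tau_j$ times, so the resulting coefficients on the left are nonnegative:

- each $D(a_s)$ with $s\ge1$ has coefficient at least $\beta-\beta_\circ-\sum_j\beta_j=0$;
- $D(0)$ has coefficient at least $6JM-\beta_\circ-\sum_j\beta_j\tau_j\ge0$, because $\beta_\circ\le2M$ and $\beta_j\tau_j\le4M$.

The coefficients in (12) sum to $1$, and

$$q_s+\beta a_s-\beta_\circ a_{s-1}-\sum_j\beta_jw_j=x_s-v_s/\rho .$$

So the combination has total weight $t+6JM$ and barycenter $\bar a$. By Jensen's inequality it is at least $(t+6JM)D(\bar a)$, which is nonnegative because $\bar a$ is recorded. With $D(0)\le\Delta$, we obtain

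$$\sum_{s\le t}\ell_s(c^\star)\ge-6JM\Delta-\sum_{s\le t}Z_s .$$

Substituting this and $\Phi(c^\star)\le3M\Delta$ into (7) finishes the proof. $\square$

### B.5 Matrix-smooth components

**Lemma 6.** *For each $i\in\mathcal M$, both scores at each level $\Gamma$ are valid.*

*Proof.* On $\mathcal C$ we have $\|z\|^2\le h$. When level $\Gamma$ is selected, $e\le\Gamma\le2(e+\Delta/n')$. Therefore $h\le3N$ and $\operatorname{gap}_i\ge\Gamma/96$ at the current price.

**The drift score.** It is concave and nonnegative. The reference point is an average of $0$ and selected values of $z$, so $\|z^\circ\|^2\le3N$. At an update, $u^{\rm drift}(c)\le h+\|z^\circ\|^2\le6N$. With $z^+=(z+z^\circ)/2$, the parallelogram law gives, for any $c'$,

$$\mathsf Tu(c')-u^+(c')=\tfrac12\|z'-z\|^2+\tfrac12\|z'-z^\circ\|^2-\tfrac12\|z'-z^+\|^2\ge\tfrac14\|z-z^\circ\|^2\ge\tfrac14 .$$

**The cut score.** The proximal query returns $g=y+\sigma(x-a)$. By (5), the depth of the cut is

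$$\eta:=-Q(c)\ge\frac\Gamma{96}+\sigma\|x-a\|^2\ge\sqrt{\frac{\sigma\Gamma}{24}}\,\|x-a\|. \tag{13}$$

Since $\eta>0$, the map $\zeta$ sends $\mathcal C$ into $\operatorname{int}P$. Condition (b) follows from Lemma 3(1), Lemma 3(2) and $h\le3N$. It remains to prove (a).

Write $z=(z_1,z_2)$. We regard $Q$ as a function of $\zeta\in\mathbb R^{2d+1}$ through $x=Rz_1/\sqrt N$ and $y=\sqrt{\Gamma/N}\,\mathbf L^{1/2}z_2$. Its gradient is $\nu=\nu_0(z)+\nu_1$, where

$$\nu_0(z)=\Big(-\tfrac{R\sqrt\Gamma}N\mathbf L^{1/2}z_2,\ -\tfrac{R\sqrt\Gamma}N\mathbf L^{1/2}z_1,\ \bar r\Big),$$

$$\nu_1=\Big(-\tfrac{R\sigma}{\sqrt N}(x-a),\ \sqrt{\tfrac\Gamma N}\,\mathbf L^{1/2}(x-a),\ 0\Big).$$

Let $\mathcal V$ be spanned by the top $k$ eigenvectors of $\mathbf L$, placed in each of the first two coordinate groups, and by the vectors $\nu_0(z^\circ)$ for all reference points so far. By Lemma 2, $\dim\mathcal V\le m$.

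Off the top eigenvectors, $\mathbf L^{1/2}$ has norm at most $T\sqrt\Gamma/R$. Also, $R\sigma/\sqrt N=\sqrt{\sigma\Gamma/\vartheta}$, and $\|z-z^\circ\|<1$ at a cut. By (13) and $\vartheta\ge100$,

$$\operatorname{dist}(\nu,\mathcal V)\le\frac\Gamma\vartheta+2\sqrt{\frac{\sigma\Gamma}\vartheta}\,\|x-a\|\le\Big(\frac{96}\vartheta+2\sqrt{\frac{24}\vartheta}\Big)\eta\le\frac{20\eta}{\sqrt\vartheta}. \tag{14}$$

Next, $\|\mathbf L\|R^2\le\bar r\le\kappa\Gamma$ and $\|z\|^2\le3N$. These give $\|\nu_0(z)\|\le2\kappa\Gamma$ and $\|\nu_1\|\le(1+\sqrt\kappa)\sqrt{24/\vartheta}\,\eta$. Hence

$$\|\nu\|\le200\kappa\eta . \tag{15}$$

Let $S=S_1+S_2$. Here $S_1$ is the cube of half-width $\varrho$ in an orthonormal basis of $\mathcal V$, and

$$S_2=\{w\in\mathcal V^\perp:\ |\langle\nu,w\rangle|\le\eta/2\text{ for every cut of this score}\}.$$

By (15), $|\langle\nu,w\rangle|\le\eta/2$ on $S_1$ as well. Every $c'\in\mathcal C$ has $Q(c')\ge0$ for all cuts, so $\zeta(c')+S\subseteq P$.

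There are at most $B\Lambda$ cuts, by Lemma 2. Independence, (14), the Gaussian tail bound and a union bound give

$$\pi(S)\ge(\varrho/3)^m\big(1-2B\Lambda e^{-\vartheta/3200}\big)\ge\tfrac12(\varrho/3)^m .$$

Lemma 3(3) now yields $\phi_P\le\frac12(h+1)+m\log(3/\varrho)+\log2\le\frac h2+B'$ on $\mathcal C$. This is (a). $\square$

### B.6 Proofs of Theorems 1, 2 and 3

**Lemma 7.** *A run returns $\hat x$ with $F(\hat x)-F^*\le\Delta/2$ with probability at least $1/2$. If $\mathcal S=\emptyset$, it always does.*

*Proof.* The maximum in Step 1 is initially at most $1+K\cdot(2/K)=3$. We claim that it never increases.

Write the objective as $W+V$, where $W$ is the account about to be updated and $V$ is concave. Let $c$ be the current maximizer. For $c'\in\mathcal C$ with $V(c')$ finite and $0<s<1$,

$$0\ge\frac{W(c+s(c'-c))-W(c)}s+V(c')-V(c).$$

Letting $s\to0$ gives $\mathsf TW(c')+V(c')\le W(c)+V(c)$. All updates are fair by Lemmas 2 and 4–6, so the claim follows.

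Take the witness $c^\star$ at the end of the run, and let $Y=6+Z$, with $Z=0$ if $\mathcal S=\emptyset$. By Lemmas 2 and 5,

$$\sum_WW(c^\star)\ge(\text{total credit})-Z .$$

By (8), $E(c^\star)\le\Delta/8$, so the penalty at $c^\star$ is at most $3$. The objective at $c^\star$ is also at most $3$. Hence

$$0\le\text{total credit}\le Y .$$

Since $\mathbb EY\le6$, Markov's inequality gives $Y\le12$ with probability at least $1/2$. If $\mathcal S=\emptyset$, then $Y=6$.

On the event $Y\le12$, the run stopped because $E(c)>0$. The closed convex function $E$ is continuous on the segment $[c,c^\star]$. Near $c$ on this segment, the objective therefore equals the concave function $\sum_WW-\frac{24}\Delta E$. So $c$ maximizes this function on the whole segment. Evaluating it at $c^\star$ and using (8),

$$-Z-3+\frac{24}\Delta\big(\bar F(\hat x)-F^*\big)\le3 .$$

Thus $F(\hat x)-F^*\le\bar F(\hat x)-F^*\le Y\Delta/24\le\Delta/2$. $\square$

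**Proof of Theorem 1.** With only low-dimensional blocks, no lemma uses $F(0)-F^*\le\Delta$. Lemma 7 with $\Delta=2\varepsilon$ gives the accuracy. By Lemma 2 with $K=n$, component $i$ receives at most $1+49B\log(12n)$ queries, where $B=O(d_i\log(2+nd_iGR/\varepsilon))$. $\square$

**Proof of Theorems 2 and 3.** Given that the earlier stages succeeded, Lemma 7 shows that a stage fails with probability at most $\delta/(2I)$. So the final point is an $\varepsilon$-solution with probability at least $1-\delta/2$, and always if $\mathcal S=\emptyset$.

There are $\tilde O(1)$ runs, all with $\Delta>\varepsilon$. In each, the start, Step 4 and the evaluation of the output cost $O(1)$ queries per component. The remaining queries in a run are as follows.

- A component $i\in\mathcal D$ receives at most $B\Lambda=\tilde O(d_i)$.
- A component $i\in\mathcal M$ receives at most $B\Lambda=\tilde O(k+T)$ at each of its $O(\log2n)$ levels.
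- Block $0$ makes $t\le5184JM+1$ steps, where $J\le1+\log_2\max_iT_i$. A component $i\in\mathcal S$ is queried at no more than $t/\tau_{j(i)}=O(JT_i)$ snapshots. The number of times it is drawn is dominated by a binomial variable with mean $O(JT_i)$.

By the Chernoff bound and a union bound over components and runs, all these binomial variables are $\tilde O(T_i)$ with probability at least $1-\delta/2$. Since $T_i\le1+2\sqrt{L_iR^2/\varepsilon}$, both theorems follow. $\square$
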